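# Valid inference after nonconvex model selection in semiparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the coefficient estimator in a partial linear model whose nonparametric component is selected by globally minimizing a penalized least squares criterion. The errors are normal. Apart from a component that every candidate model can absorb, the explanatory variables are iid and either normal or, subject to a Lindeberg condition, bounded. The candidate family is nonrandom, but it may be of any size and need not be convex. We show that the Wald region corrected by the generalized degrees of freedom, reported when two checks on the data are passed, has asymptotic error probability no greater than its nominal level. The bound is attained by some searches and is strict for others. If the selected fit and coefficients are consistent, at any rate, the coefficient estimator is efficient and Wilks' expansion holds. Consequences for the joint selection of variables and spline knots are obtained for normal designs.

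*Keywords:* AICC; Anderson's inequality; Generalized degrees of freedom; Post-selection inference; Profile likelihood

## 1. Introduction

In semiparametric regression, the coefficients of a few explanatory variables are usually of primary interest, while most of the model selection is spent on the nonparametric component. Shi and Tsai (1999) proposed choosing variables and spline knots together by one criterion, such as the AICC of Hurvich and Tsai (1989). Their theorems concern the loss of the fitted mean. For the parametric component, they suggested that a criterion behaves as it does in parametric regression whenever the nonparametric component is estimated well. This raises two questions. How well must that component be estimated? And what can be said about the coefficients when the search is so extensive that it is not estimated well at all?

On the first question, Chen and Shiau (1994) and Bunea (2004) obtained asymptotic normality for particular data-driven smoothers. General profile likelihood theory uses Donsker conditions (Murphy and van der Vaart, 2000) or restrictions on the dimension (Andresen and Spokoiny, 2014). These can be exchanged for sample splitting (Chernozhukov et al., 2018) or for stability of the fit (Chen et al., 2022).

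On the second, asymptotic normality is known for a fixed series whose length is proportional to the sample size (Cattaneo et al., 2018). The closest result to ours is that of Bellec and Zhang (2023), who treat convex penalties and normal designs by a degrees of freedom correction. Selection of knots or subsets, however, is not convex, and a tiny change in the data may produce a very different fit. Vilucchio et al. (2025) characterize the error of nonconvex estimators under weak convexity and a stability condition.

Other methods take a different route. One may protect against all candidate models at once, at a cost that grows with the family (Berk et al., 2013), or condition on the selection (Charkhi and Claeskens, 2018). In randomized designs one may invert tests of hypothesized coefficients (Rosenbaum, 2002). None of these describes the error of the selected estimator in terms of the degrees of freedom used by the search.

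In this paper we show that neither convexity nor stability is needed for such a description. For the normal-error models of Section 2, and on an event that can be checked from the data, the corrected Wald statistic of a global minimizer has asymptotic tails no heavier than the standard normal. Two facts about minimization are responsible. The local criterion is a parabola plus a process with stationary increments, and the designs for which a given point is the minimizer form an approximately symmetric convex set. Anderson's (1955) inequality then gives the comparison.

Section 3 states this result with its assumptions. It also shows that, under these assumptions, consistency answers the first question. Section 4 shows that the inequality can be neither improved nor replaced by an equality. Section 5 contains concluding remarks, and the proofs are in the appendices.

## 2. Model selection and the corrected Wald statistic

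### 2.1. The true model

Suppose that

$$Y=\mu+\varepsilon=X\beta_0+h_0+\varepsilon,\qquad X=\Gamma+\eta, \tag{2.1}$$

where $X$ is $n\times p$ and $\varepsilon\sim N(0,\sigma_0^2I)$. The rows of $\eta$ are iid and independent of $\varepsilon$, with mean zero and nonsingular covariance matrix $\Sigma$. Their distribution, as well as $p$, $\beta_0$ and $\sigma_0>0$, is fixed.

The vector $h_0$ and the matrix $\Gamma$ are nonrandom and may change arbitrarily with $n$. Typically their rows are unknown functions of covariates $T_1,\dots,T_n$, of any dimension, on which we condition. We write $|\cdot|$ for the Euclidean norm in fixed dimensions, and $\|\cdot\|$ for that of vectors and matrices with $n$ rows.

### 2.2. The candidate family and the selection procedure

A candidate is a triple $(h,w,q)$ consisting of a vector $h\in R^n$, a multiplicative penalty $w$ and an additive penalty $q$. For a nonrandom family of candidates, which may depend on $n$, let

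$$C(y)=\inf_{(h,w,q)}\{w\|y-h\|^2+q\},\qquad M(y)=\inf_\beta C(y-X\beta). \tag{2.2}$$

We assume that $M(Y)$ is attained, and let $(\hat\beta,\hat h,\hat w,\hat q)$ be any measurable minimizer. Put

$$r=Y-X\hat\beta-\hat h,\qquad \hat\sigma^2=\|r\|^2/n,\qquad U_n=\|X\hat\beta+\hat h-\mu\|^2/n .$$

Taking $w=1$ gives best subset selection, least squares over a nonlinear family, or least squares with a nonconvex penalty. A criterion $n\log\hat\sigma^2+\alpha$ corresponds to $w=\exp(\alpha/n)$ and $q=0$. If $N$ is the number of spline coefficients, this weight is bounded for AIC. It is bounded for AICC, FPE and GCV when $N/n$ stays away from one, and for SIC when $N=O(n/\log n)$.

Let $V$ be a subspace, of dimension at most $n/2$, which is included without penalty in every model. It may be $\{0\}$. Let $Q$ be the projection on its orthogonal complement, and define

$$\hat\Sigma=X'QX/(n-\dim V),\qquad \tilde\beta=(X'QX)^{-1}X'QY .$$

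### 2.3. Degrees of freedom

The dimension of the selected model does not measure the cost of the search (Ye, 1998; Tibshirani, 2015). We measure that cost by perturbing the data, an idea due to Ye and developed by Shen et al. (2004) and Tian (2020). Draw $z\sim N(0,I_n)$ independently of the data. Take $\delta=\delta_n$ with $n\delta^2\to\infty$ and $n\delta^4\to0$, and set

$$\hat d=\frac{M(Y+\delta z)+M(Y-\delta z)-2M(Y)}{2n\delta^2\hat w}. \tag{2.3}$$

For a single linear model, $\hat d$ estimates $1-(N+p)/n$. The corrected Wald statistic is

$$\mathcal T=\frac{\hat d}{\hat\sigma}\,\sqrt n\,\hat\Sigma^{1/2}(\hat\beta-\beta_0). \tag{2.4}$$

We use it on the observable event

$$\mathcal E_n=\{\hat d\ge c,\ |\hat\beta-\tilde\beta|\le B_n\},$$

where $c>0$ is a constant and $B_n$ is nonrandom.

## 3. The validity of inference after the selection

We make the following assumptions.

**Assumption 1.** For some constant $L$, every candidate has $1\le w\le L$ and $q\ge0$, and $\|h_0\|^2\le Ln$ and $C(h_0)\le Ln$.

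**Assumption 2.** $C(y+v)=C(y)$ for all $y\in R^n$ and $v\in V$, and $\|Q\Gamma\|\to0$.

**Assumption 3.** Either (a) the rows of $\eta$ are normal, or (b) they are bounded and $\|\nabla C(h_0+\varepsilon)\|_\infty=o_p(\sqrt n)$.

Assumption 1 does not require any candidate to approximate $h_0$ consistently. Assumption 2 excludes the omitted variable bias discussed by Leeb and Pötscher (2005). It holds for an iid treatment indicator when the models contain an intercept. If the columns of $\Gamma$ are Hölder functions of $T_i\in[0,1]$ with exponent $s\in(1/2,1]$, it holds for a spline space $V$ with $k$ equally spaced knots, where $n^{1/(2s)}\ll k\ll n$.

The gradient in Assumption 3(b) exists almost surely. When $C(h_0+\varepsilon)$ is attained, it is $2w$ times the corresponding residual vector, so the requirement is a Lindeberg condition.

We first identify what $\hat d$ estimates.

**Lemma.** *Under Assumptions 1–3,* $\hat d=\varepsilon'r/(n\sigma_0^2)+o_p(1)$.

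**Proof.** See Appendix A.

In particular, $\hat d\ge1-U_n^{1/2}/\sigma_0+o_p(1)$. Thus, for small $c$, the first check is passed whenever the fit improves on the raw data by a fixed margin.

Our main result follows. Throughout, $Z\sim N(0,I_p)$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, with $B_n$ bounded in case (a) and $B_n\to0$ in case (b). Then, for every open convex set $K\subset R^p$ containing the origin,*

$$\limsup_{n\to\infty}P(\mathcal T\notin K,\ \mathcal E_n)\le P(Z\notin K). \tag{3.1}$$

**Proof.** See Appendices B–D.

Hence one may report the usual ellipsoids or intervals with covariance matrix $\hat\sigma^2\hat\Sigma^{-1}/(n\hat d^2)$ when $\mathcal E_n$ occurs, and the whole parameter space otherwise. The asymptotic coverage is at least nominal, however many models were searched.

When the fit is consistent, the inequality leads to an exact result.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $U_n=o_p(1)$ and $\hat\beta-\beta_0=o_p(1)$. Then*

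$$\sqrt n(\hat\beta-\beta_0)=\Sigma^{-1}\eta'\varepsilon/\sqrt n+o_p(1),$$

*and, uniformly for $t$ in bounded sets,*

$$C(Y-X\beta_0-Xt/\sqrt n)-C(Y-X\beta_0)=\hat w\,(t'\Sigma t-2t'\eta'\varepsilon/\sqrt n)+o_p(1). \tag{3.2}$$

**Proof.** See Appendix E.

The limiting covariance $\sigma_0^2\Sigma^{-1}$ is the semiparametric efficiency bound. No rate for $U_n$, entropy condition or sample splitting is involved.

We now return to the joint selection of variables and knots. Let $\lambda_1$ range over the subsets of $\{1,\dots,p\}$, and let $\lambda_1^{(0)}$ be the support of $\beta_0$. Let $\Lambda_2$ be a finite nonrandom family of linear spaces containing $V$, with largest dimension $N_{\max}$. Suppose that $(\hat\lambda_1,\hat\lambda_2)$ minimizes

$$n\log\hat\sigma^2(\lambda_1,\lambda_2)+\alpha(\lambda_2)+\gamma_n\#\lambda_1,\qquad 0\le\alpha(\lambda_2)\le n\log L, \tag{3.3}$$

where $n\hat\sigma^2(\lambda_1,\lambda_2)$ is the residual sum of squares. The symbols $\hat\beta$, $\hat\sigma^2$ and $\hat d$ still refer to the selection of $\lambda_2$ with all $p$ variables included. Let $\tilde\sigma^2$ be the residual mean square from the regression on $X$ and $V$.

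**Theorem 3.** *Suppose that Assumptions 1, 2 and 3(a) hold and $\|Qh_0\|^2=o(n)$. Suppose also that $\hat\sigma^2$ exceeds a positive constant with probability tending to one, which is the case if $N_{\max}+\log\#\Lambda_2\le n/4$.*

(1) *We have $\hat d=\hat\sigma^2/\tilde\sigma^2+o_p(1)$ and, for $K$ as in Theorem 1,*

$$\liminf_{n\to\infty} P\{\hat\sigma\tilde\sigma^{-2}\sqrt n\,\hat\Sigma^{1/2}(\hat\beta-\beta_0)\in K\}\ge P(Z\in K).$$

(2) *If $\gamma_n\to\infty$ and $\gamma_n=o(n)$, then $P(\hat\lambda_1=\lambda_1^{(0)})\to1$.*

(3) *If $N_{\max}+\log\#\Lambda_2=o(n)$, the conclusions of Theorem 2 hold. If also $\gamma_n\to\gamma\in(0,\infty)$, then, with probability tending to one, $\hat\lambda_1$ is the subset chosen by $n\log\hat\sigma^2+\gamma\#\lambda_1$ in the parametric regression of $\eta\beta_0+\varepsilon$ on $\eta$.*

**Proof.** See Appendix F.

Part (1) needs neither perturbation nor checks: one uses $\tilde\sigma^4/\hat\sigma^2$ in place of the error variance. Part (2) proves the variable selection consistency of the penalty $2N+\log(n)p$ proposed at the end of Shi and Tsai (1999), even when the knot search overfits.

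Part (3) confirms their suggestion in the present model. If $\dim V=o(n)$, it allows the addition of every set of at most $k_n=o(n)$ knots among the design points, because $k_n\log(en/k_n)=o(n)$. It also applies to AICC, FPE and GCV, whose penalties then have the form in (3.3) with $\gamma_n=2$, up to a uniform $o(1)$.

## 4. Examples

In both examples, $p=1$, $X\sim N(0,I_n)$, $\sigma_0=1$, $h_0=0$, $V=\{0\}$, $w=1$ and $q=0$. Fix $0<\rho<1$.

### 4.1. A large model without search

Let $h$ range over one subspace of dimension $N$, with $N/n\to\rho$. Then $\hat\sigma^2$ and $\hat d$ tend to $1-\rho$, and least squares theory gives $\sqrt n(\hat\beta-\beta_0)\Rightarrow N(0,1/(1-\rho))$. Hence $\mathcal T\Rightarrow N(0,1)$, and (3.1) is an equality when $c<1-\rho$ and $B_n=1$.

### 4.2. A small model after a large search

Now choose one auxiliary predictor from $\lceil(1-\rho)^{-n/2}\rceil$ vectors $f_j$, drawn from $N(0,I_n)$ independently of each other and of the data. Our results apply conditionally on these vectors.

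Let $u=X/\|X\|$. The selected index $\hat\jmath$ and its coefficient $\hat\alpha$ depend only on the projections of $\varepsilon$ and the $f_j$ orthogonal to $u$. The squared cosines between the projected $\varepsilon$ and the projected $f_j$ are iid $\mathrm{Beta}(1/2,(n-2)/2)$, with upper tail $(1-x)^{n/2+o(n)}$ at $x\in(0,1)$. Their maximum therefore tends to $\rho$. The lengths of the projections are independent of their directions, so $\hat\alpha^2\to\rho$.

Since $\varepsilon'r=\|r\|^2$, both $\hat\sigma^2$ and $\hat d$ again tend to $1-\rho$. However,

$$\|X\|(\hat\beta-\beta_0)=u'\varepsilon-\hat\alpha\,u'f_{\hat\jmath}\Rightarrow N(0,1+\rho),$$

because the components along $u$ are independent of the selection. The ordinary $t$ statistic has limiting variance $(1+\rho)/(1-\rho)$, whereas $\mathcal T\Rightarrow N(0,1-\rho^2)$. Thus a correction is necessary, but the residual variance and the degrees of freedom do not determine the limit law. Theorem 1 gives the sharp bound on it.

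## 5. Discussion

For the models considered here, the variance formula associated with convex estimators remains a valid bound for nonconvex searches, although it may cease to be exact. If the search is consistent, it has no first-order effect on the parametric component.

The proofs use global minimization over a nonrandom family, so they do not cover stepwise algorithms that stop at a local optimum. They also use the independence of $\eta$ and $\varepsilon$ and the common distribution of the rows of $\eta$. The results are asymptotic and give no rate for the coverage error. Finally, Theorem 3 concerns the parametric component only, and makes no claim of loss efficiency for the fitted mean.

## Appendix A. The Proof of the Lemma

We rescale so that $\sigma_0=1$ and $\Sigma=I$. The letter $A$ denotes constants that do not depend on $n$. Chebyshev's inequality gives $\hat\Sigma\to I$ and $\tilde\beta\to\beta_0$ in probability. Define

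$$D=Q\Gamma,\quad \tilde X=\eta+D,\quad F(e)=\tfrac12C(h_0+e),\quad \tilde F(e)=\inf_bF(e-\tilde Xb).$$

By Assumption 2, $M(Y+u)=2\tilde F(\varepsilon+u)$.

Call $f$ *regular* if $f\ge0$, $f(0)\le An$ and $f-L\|\cdot\|^2/2$ is concave. Both $F$ and $\tilde F$ are regular. A regular function has at each $e$ a *supergradient* $g$, meaning that

$$f(e+u)\le f(e)+g'u+L\|u\|^2/2\quad\text{for all }u. \tag{A.1}$$

Taking $u=-g/L$ gives $\|g\|^2\le2Lf(e)$. It follows that $\sqrt f$ is Lipschitz with constant $\sqrt{L/2}$, and that

$$\|g\|\le A(\sqrt n+\|e\|). \tag{A.2}$$

We use the following facts about concave functions, which remain true after adding a quadratic (Rockafellar, 1970, Sections 10, 24 and 25). They are differentiable almost everywhere, namely where the supergradient is unique. Pointwise bounded families are relatively compact for locally uniform convergence. If $f_n\to f$, $t_n\to t$ and $f$ is differentiable at $t$, then supergradients of $f_n$ at $t_n$ converge to $\nabla f(t)$.

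**Lemma A.1.** *Let $f=f_n$ be independent of $(\varepsilon,z)$ and regular with probability tending to one. Put $k=\varepsilon'\nabla f(\varepsilon)/n$.*

(a) *For nonrandom $s=o(n^{-1/2})$, $f((1+s)\varepsilon)-f(\varepsilon)=ns\{k+o_p(1)\}$.*

(b) *If random $g$ and $\Delta=o_p(\sqrt n)$ satisfy $f(\varepsilon+u)\le f(\varepsilon)+\Delta+g'u+L\|u\|^2$ for all $u$, then $\varepsilon'g/n=k+o_p(1)$.*

(c) $f(\varepsilon+\delta z)-f(\varepsilon)=\tfrac12n\delta^2\{k+o_p(1)\}$.

**Proof.** (a) Condition on $f$ and on $\varepsilon/\|\varepsilon\|$. Let $\psi(x)$ be the right derivative of $x\mapsto f(x\varepsilon/\|\varepsilon\|)$. The function $Lx-\psi(x)$ is nondecreasing, and it is $O(\sqrt n)$ on $[0,3\sqrt n]$.

Put $l=2|s|\sqrt n\to0$. The increment of this function over $[x-l,x+l]$ has integral $O(l\sqrt n)$ over $\sqrt n/2\le x\le2\sqrt n$. The density of $\|\varepsilon\|$ is bounded uniformly in $n$. Hence $\psi$ varies by $o_p(\sqrt n)$ within distance $l$ of $\|\varepsilon\|$. Since $\|\varepsilon\|\psi(\|\varepsilon\|)=nk$, this proves (a).

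(b) Choose $s=o(n^{-1/2})$ so that $\Delta/(ns)=o_p(1)$. Take $u=\pm s\varepsilon$ and apply (a).

(c) We use the rotation argument in Pisier (1986). The vector $\varepsilon_\theta=\varepsilon\cos\theta+z\sin\theta$ and its derivative in $\theta$ are independent and standard normal. Integrating the derivative of $f(\sqrt{1+\delta^2}\,\varepsilon_\theta)$ over $0\le\theta\le\arctan\delta$ and using (A.2), we obtain

$$f(\varepsilon+\delta z)-f(\sqrt{1+\delta^2}\,\varepsilon)=O_p(\delta\sqrt n)=o_p(n\delta^2).$$

Now apply (a) with $s=\sqrt{1+\delta^2}-1$. ∎

Put $\hat b=\hat\beta-\beta_0$ and $\hat e=\varepsilon-\tilde X\hat b$. By (2.2), $\hat wr$ is a supergradient of $F$ at $\hat e$ and of $\tilde F$ at $\varepsilon$. The Lemma follows from (b) and (c) with $f=\tilde F$. Note also that $\tilde X'r=0$, since $\tilde F$ is constant along the columns of $\tilde X$.

## Appendix B. The localization of the estimator

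**Lemma B.1.** *Under the conditions of Theorem 1, $\hat t=\sqrt n\,\hat b$ is $O_p(1)$ on $\mathcal E_n$.*

**Proof.** We work on $\mathcal E_n$ and discard events of vanishing probability. Thus we may assume that $\|\varepsilon\|^2$, $\sum\varepsilon_i^4$ and $\|\eta\|^2$ are at most $An$. We may also assume that $|\hat b|$ is bounded by a constant in case (a), and by a nonrandom null sequence in case (b).

Let $t$ be a point of the integer lattice nearest to $\hat t$. Put $b=t/\sqrt n$, $e_t=\varepsilon-\eta b$ and $a=\nabla F(e_t)/\sqrt n$, so that $\|a\|\le A$. Since $e_t=\hat e+\tilde X(\hat b-b)+Db$, inequality (A.1) at $\hat e$ gives

$$F(e_t)\le\tilde F(\varepsilon)+A(1+\|D\||t|).$$

Applying (A.1) at $e_t$, we obtain for all $u$

$$\tilde F(\varepsilon+u)\le F(e_t+u-Db)\le\tilde F(\varepsilon)+\Delta+\sqrt n\,a'u+L\|u\|^2, \tag{B.1}$$

where $\Delta=A(1+\|D\||t|)=o(\sqrt n)$. Lemma A.1(b) and the Lemma now give $\varepsilon'a/\sqrt n=\hat w\hat d+o_p(1)$, which we may assume to be at least $c/2$.

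Taking $u=\tilde Xs/\sqrt n$ in (B.1) gives $0\le\Delta+a'\tilde Xs+A|s|^2$ for all $s$. Hence $|\eta'a|\le A(1+|t|)^{1/2}$. Consequently, if $|t|$ exceeds a sufficiently large constant,

$$|(\eta+\varepsilon b')'a|=|\eta'a+t\,\varepsilon'a/\sqrt n|\ge c|t|/4 . \tag{B.2}$$

We bound the probability of (B.2), together with the restrictions above, for a fixed lattice point $t$. In case (a), $\eta+\varepsilon b'$ is independent of $e_t$, and its rows are iid $N(0,I+bb')$. The probability is therefore at most $A\exp(-|t|^2/A)$.

In case (b), the rows $\eta_i$ are conditionally independent given $e_t$. The conditional law of $\eta_i$ is its original law tilted by $\exp\{-e_{ti}\eta_i'b-(\eta_i'b)^2/2\}$. Its mean $\bar\eta_i$ satisfies

$$|\bar\eta_i+e_{ti}b|\le A|b|^2(1+e_{ti}^2).$$

This follows from Taylor's formula if $|b|(1+|e_{ti}|)\le1$, and from boundedness otherwise. Now

$$\eta+\varepsilon b'=(\eta-\bar\eta)+(\bar\eta+e_tb')+\eta bb',$$

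and the last two matrices have norm at most $A|b|^2\sqrt n=o(|t|)$. Hoeffding's inequality for $(\eta-\bar\eta)'a$, conditionally on $e_t$, again gives the bound $A\exp(-|t|^2/A)$.

These bounds are summable over the lattice, which proves the assertion. ∎

## Appendix C. The limit of the local criterion

Let $z_*\sim N(0,I_n)$ be independent of $(\varepsilon,\eta,z)$, and put $W=(\eta,z_*)$. The extra column will record the length of the residual vector. We identify $R^p$ with $R^p\times\{0\}$. For $t\in R^{p+1}$, define

$$e_t=\varepsilon-Wt/\sqrt n,\qquad G_n(t)=F(e_t)-F(\varepsilon).$$

Also put

$$a(e)=\nabla F(e)/\sqrt n,\quad \kappa(e)=e'a(e)/\sqrt n,\quad \kappa_n=\kappa(\varepsilon),\quad Z_n=\eta'\varepsilon/\sqrt n .$$

By independence and (A.2), $\nabla G_n(0)=-W'a(\varepsilon)$ has bounded moments of every order. The law of $(e_t,W)$ has density

$$\exp\{-t'W'\varepsilon/\sqrt n-\|Wt\|^2/(2n)\} \tag{C.1}$$

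with respect to that of $(\varepsilon,W)$, and this density is bounded in $L^2$ for large $n$. Hence $\nabla G_n(t)=-W'a(e_t)=O_p(1)$. Applying (A.1) at $\varepsilon$ and at $e_t$ gives $G_n(t)=O_p(1)$.

Since $G_n(t)-L\|Wt\|^2/(2n)$ is concave, $G_n$ is tight for locally uniform convergence. We may therefore work along a subsequence on which

$$(\kappa_n,Z_n,G_n)\Rightarrow(\kappa,Z,G),$$

both for the actual $\eta$ and with $\eta$ replaced by a standard normal matrix. The function $G(t)-L|t|^2/2$ is concave.

Apply Lemma A.1(b) to $\inf_{|t|\le R}F(\cdot-Wt/\sqrt n)$, with $\Delta=2\sup_{|t|\le R}|G_n(t)|$. For any random $t=O_p(1)$ and any supergradient $g$ of $F$ at $e_t$, this gives

$$\varepsilon'g/n=\kappa_n+o_p(1). \tag{C.2}$$

In particular, $\kappa(e_t)=\kappa_n+o_p(1)$ for fixed $t$.

**Lemma C.1.** *For normal $\eta$, the limit has the following properties.*

(a) *For each $t$, $(\kappa,Z,G(t+\cdot)-G(t))$ has the law of $(\kappa,Z,\ s\mapsto G(s)+\kappa t's)$.*

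(b) *$G$ is almost surely differentiable at each fixed point, and $G(t)=\kappa|t|^2/2+o(|t|^2)$ almost surely as $|t|\to\infty$.*

(c) *Almost surely on $\{\kappa>0\}$, $G$ has a unique minimizer $\tau$ over $R^p$, and it is differentiable at $\tau$ in all $p+1$ variables.*

**Proof.** (a) The rows of $(e_t,W)$ and those of $(\varepsilon,W-\varepsilon t'/\sqrt n)$ are centered normal vectors. Their covariance matrices tend to the identity and differ by $O(1/n)$. The Kullback–Leibler information between the two arrays is thus $O(1/n)$, and

$$d_{TV}\{(e_t,W),\ (\varepsilon,W-\varepsilon t'/\sqrt n)\}\to0 \tag{C.3}$$

uniformly for bounded $t$.

Substituting the second array for the first turns $G_n(t+s)-G_n(t)$ into

$$F(e_s+\varepsilon\,t's/n)-F(\varepsilon)=G_n(s)+\kappa_nt's+o_p(1).$$

Here we used Lemma A.1(a) for $F(\cdot-Ws/\sqrt n)$, together with (C.2). The statistics $\kappa(e_t)$ and the first $p$ coordinates of $W'e_t/\sqrt n+t$ equal $\kappa_n+o_p(1)$ and $Z_n+o_p(1)$, both before and after the substitution. This proves (a).

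(b) By (a), the probability of differentiability at $t$ does not depend on $t$. By Fubini's theorem it is one.

Put $G_0(t)=G(t)-\kappa|t|^2/2$. By (a), $\nabla G_0(t)$ has the law of $\nabla G(0)$, which has all moments. The Borel–Cantelli lemma gives $\nabla G_0(t)=O(|t|^{1/2})$ on the integer lattice. The supergradient inequality between neighboring lattice points then gives $G_0(t)=O(|t|^{3/2})$ on the lattice. The same inequality extends the upper bound to all $t$, and concavity up to a quadratic extends the lower bound.

(c) On $\{\kappa>0\}$, the function $t\mapsto\min_{s\in R^p}\{G(s)+\kappa t's\}$ is finite and concave on $R^p$. Each minimizer $s$ supplies the supergradient $\kappa s$, so the minimizer is unique for almost every $t$. By (a), the probability of nonuniqueness does not depend on $t$. It is therefore zero at $t=0$.

Similarly, $H(u)=\min_{s\in R^p}G(s,u)$ is differentiable almost everywhere. Applying (a) with $t=(0,u)$ shows that it is almost surely differentiable at zero. If $(g_1,g_2)$ is a supergradient of $G$ at $(\tau,0)$, then $g_1=0$ by minimality, and $g_2$ is a supergradient of $H$ at zero. Hence the supergradient is unique. ∎

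**Lemma C.2.** *Under Assumption 3(b), $(\kappa,Z,G)$ has the same law as for normal $\eta$.*

**Proof.** We use Lindeberg's replacement method (see Chatterjee, 2006), controlling the third derivatives by concavity.

The pair $(\kappa_n,G_n(0,\cdot))$ does not involve $\eta$. Thus $\kappa=\lim_{u\to\infty}2G(0,u)/u^2$ for both designs. Also $\|e_t\|^2-\|\varepsilon\|^2=|t|^2-2t'Z_n+o_p(1)$ for $t\in R^p$. It therefore suffices to compare the values of

$$E\,\phi\{F_1(e_{t_1}),\dots,F_m(e_{t_m})\}$$

under the two designs. Here each $F_j$ is $F$ or $\|\cdot\|^2/2$, and $\phi$ is bounded with three bounded derivatives.

We may assume that $F$ is smooth. Indeed, convolution with a smooth density of sufficiently small support preserves regularity and the condition $\|\nabla F(\varepsilon)\|_\infty=o_p(\sqrt n)$, and changes the arguments of $\phi$ by $o_p(1)$.

Replace the rows of $W$ one at a time. At step $i$, condition on all other rows of $(\varepsilon,W)$, and let $f_j$ be $F_j$ as a function of its $i$th coordinate. For a value $x$ of the $i$th row, put $c_j=x't_j/\sqrt n$ and

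$$J(s)=\int\phi\{f_1(u-sc_1),\dots,f_m(u-sc_m)\}\,\varphi(u)\,du,$$

where $\varphi$ is the standard normal density. The quantities $J(0)$, $J'(0)$ and $J''(0)$ are respectively constant, linear and quadratic in $x$. Their expectations are the same for both designs, so only $J'''$ has to be bounded.

Write $\phi_j,\phi_{jk}$ for partial derivatives, and suppress arguments. Integration by parts gives

$$\int\varphi\,\phi_jf_j'''=\int\varphi\,\Big(u\phi_j-\sum_k\phi_{jk}f_k'\Big)f_j''.$$

Hence, with $\Psi=\sum_j|f_j'|$,

$$|J'''(s)|\le A|x|^3n^{-3/2}\int\varphi\,\Big\{\Psi^3+(|u|+\Psi)\sum_j|f_j''|\Big\}. \tag{C.4}$$

For smooth nondecreasing functions $g$ and $k$ of at most linear growth,

$$\int\varphi\,|k|g'\le A\int\varphi\,(1+|u|)(g^2+k^2). \tag{C.5}$$

To see this, put $I(u)=\int_0^u|k|g'$, so that the left side equals $\int u\varphi I$. We have $|I(u)|\le(|k(0)|+|k(u)|)(|g(0)|+|g(u)|)$. Monotonicity also gives $g(0)^2\le2\int\varphi g^2$, and likewise for $k$. These bounds prove (C.5).

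The functions $g_0(u)=Lu$ and $g_j(u)=Lu-f_j'(u-sc_j)$ are nondecreasing, and $|f_j''|\le g_0'+g_j'$. Thus (C.4), (C.5) and Young's inequality yield

$$|J'''(s)|\le A|x|^3n^{-3/2}\int\varphi\,(1+\Psi^3). \tag{C.6}$$

It remains to sum the expectations of (C.6) over $i$. We express the term involving $F_j$ as an expectation at the common argument $\varepsilon$. Each coordinate $l\ne i$ contributes a likelihood ratio

$$\ell(\varepsilon_l)=E_x\exp(-c_j\varepsilon_l-c_j^2/2),$$

with $x$ drawn from one of the two designs. These ratios have mean one and, by Jensen's inequality, $k$th moment $1+O(1/n)$ for each fixed $k$. By Doob's inequality, the maxima over $i$ of the products over $l<i$ and over $l>i$ have bounded moments of every order. Coordinate $i$ contributes at most

$$E_x|x|^3e^{|c_j\varepsilon_i|}\le A\exp(A\|\varepsilon\|^2/n),$$

which also has bounded moments for large $n$.

By the Cauchy–Schwarz inequality, the total replacement error is at most

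$$An^{-1/2}+A\sum_j\Big[E\big\{n^{-3/2}\|\nabla F_j(\varepsilon)\|_\infty\|\nabla F_j(\varepsilon)\|^2\big\}^2\Big]^{1/2}.$$

This tends to zero by Assumption 3(b) and (A.2). ∎

## Appendix D. The Proof of Theorem 1

It suffices to argue along subsequences, which we refine whenever tight sequences are required to converge jointly.

*Step 1: Reduction to the limit.* On $\{\kappa>0\}$, write $\nabla G(\tau)=(0,\zeta)$. Let $t_n$ minimize $G_n$ over $\{t\in R^p:|t|\le R_n\}$, and let $\sqrt n\,a_n$ be a supergradient of $F$ at $e_{t_n}$. Choose both as functions of $(\varepsilon,\eta)$.

If $R_n\to\infty$ slowly enough, Lemmas C.1 and C.2 imply that $(t_n,-z_*'a_n)$ converges to $(\tau,\zeta)$ on $\{\kappa>0\}$, jointly with $(\kappa_n,G_n)$. Let $\nu$ be the accompanying limit of $\|a_n\|$. By (C.2), $\nu\ge\kappa$ on this event. Integrating out $z_*$ gives

$$E\{\phi(\kappa,\tau)e^{iu\zeta};\ \kappa>0\}=E\{\phi(\kappa,\tau)e^{-u^2\nu^2/2};\ \kappa>0\} \tag{D.1}$$

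for bounded $\phi$ and real $u$.

We next work on $\mathcal E_n$, where $\hat t=O_p(1)$ by Lemma B.1. Since $\|D\|\to0$, inequality (A.2) gives $F(\varepsilon-\tilde Xt/\sqrt n)=F(e_t)+o_p(1)$ locally uniformly in $t\in R^p$. In particular, $F(\varepsilon)-\tilde F(\varepsilon)=O_p(1)$. Lemma A.1(b), with $f=\tilde F$ and $g=\nabla F(\varepsilon)$, then gives

$$\kappa_n=\hat w\hat d+o_p(1)\ge c+o_p(1). \tag{D.2}$$

Moreover, $G_n(\hat t)$ exceeds the minimum of $G_n$ over any fixed ball in $R^p$ by at most $o_p(1)$. Hence $\hat t-t_n=o_p(1)$.

Put $\hat a=\hat wr/\sqrt n$. Inequality (A.1) at $\hat e$ gives, for each $u$,

$$G_n(\hat t,u)\le G_n(\hat t,0)-u\,z_*'\hat a+Lu^2+o_p(1).$$

Differentiability at $\tau$ therefore forces $z_*'(\hat a-a_n)=o_p(1)$ on $\mathcal E_n$. As $z_*$ is independent of $(\hat a,a_n,\mathcal E_n)$, we obtain $\|\hat a-a_n\|=o_p(1)$ there. Since $\|\hat a\|=\hat w\hat\sigma$, it follows that $\mathcal T=\kappa_nt_n/\|a_n\|+o_p(1)$ on $\mathcal E_n$. Consequently,

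$$\limsup P(\mathcal T\notin K,\ \mathcal E_n)\le P(\kappa>0,\ \kappa\tau/\nu\notin K). \tag{D.3}$$

By (D.1) and the uniqueness of Laplace transforms, the right side is determined by the law of $(\kappa,G)$. In view of Lemma C.2, we may now assume that $\eta$ is normal.

*Step 2: Smoothing the minimization.* For $\omega,\theta>0$ and an $n\times p$ matrix $x$, define

$$\pi(e,x)=\frac{1\{|x'a(e)|\le\omega\}}{\displaystyle\int_{|s|\le\theta}\exp\Big[\theta\Big\{F(e)-F(e-xs/\sqrt n)+\tfrac L2\big(\|xs\|^2/n-|s|^2\big)\Big\}\Big]ds},$$

where $s\in R^p$. The exponent is convex in $x$. By Hölder's inequality, $\pi$ is therefore log-concave in $x$. It is invariant under $x\mapsto xO$ for orthogonal $O$, and in particular it is even. By (A.1) and the symmetry of the ball, the denominator is at least $\int_{|s|\le\theta}e^{-\theta L|s|^2/2}ds$. Thus $\pi$ is bounded for fixed $\theta$.

For $c_0,R>0$, define a finite measure on triples $(k,t,v)$ by

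$$\mu_n(B)=E\int_{t\in R^p,\,|t|\le R}1\{\kappa(e_t)\ge c_0,\ (\kappa(e_t),t,\|a(e_t)\|)\in B\}\,\pi(e_t,\eta)\,dt .$$

Choose $c_0$, $R$ and $\omega$ outside the countable sets on which the limiting indicators have boundaries of positive measure. Let $\phi$ be bounded and continuous. Integrating out $z_*$ shows that

$$\int\phi(k,t)e^{-u^2v^2/2}d\mu_n=E\int_{|t|\le R}1\{\kappa(e_t)\ge c_0\}\,\phi(\kappa(e_t),t)\,e^{iu\partial_{p+1}G_n(t)}\pi(e_t,\eta)\,dt .$$

As $n\to\infty$, the right side converges to the corresponding expression for $(\kappa,G)$. The weight $\pi$ becomes

$$1\{|\nabla_pG(t)|\le\omega\}\,e^{-\theta G(t)}\Big/\int_{|s|\le\theta}e^{-\theta G(t+s)}ds,$$

where $\nabla_p$ is the gradient in the first $p$ variables.

For $\theta\ge2R$, this weight has mass at most one on $|t|\le R$. As $\theta\to\infty$, Lemma C.1 shows that it converges to a unit mass at $\tau$ if $|\tau|<R$, and to zero if $|\tau|>R$. Here we use the fact that $\nabla G(t)\to(0,\zeta)$ as $t\to\tau$. By (D.1), the iterated limit of the integrals is

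$$E\{\phi(\kappa,\tau)e^{-u^2\nu^2/2};\ \kappa\ge c_0,\ |\tau|\le R\}.$$

Let $\theta$ increase slowly enough with $n$. By the continuity theorem for Laplace transforms, $\mu_n$ then converges weakly to the law of $(\kappa,\tau,\nu)$ restricted to $\{\kappa\ge c_0,|\tau|\le R\}$.

*Step 3: The comparison.* By (C.3), we may replace $(e_t,\eta)$ in the definition of $\mu_n$ by $(\varepsilon,\eta-\varepsilon t'/\sqrt n)$, and require that $\|\varepsilon\|^2\le2n$. If $\theta$ increases slowly enough, this changes $\mu_n$ by $o(1)$ in total variation.

Condition on $\varepsilon$, and write $a=a(\varepsilon)$, $v=\|a\|$ and $k=\kappa(\varepsilon)\ge c_0$. Then $k\le\sqrt2\,v$, so that $k/v^2\le2/c_0$. Decompose

$$\varepsilon/\sqrt n=(k/v^2)\,a+a_\perp,\qquad a'a_\perp=0 .$$

Shifting the normal matrix $\eta$ in the direction $a$ gives

$$E_\eta\,\pi(\varepsilon,\eta-\varepsilon t'/\sqrt n)=e^{-k^2|t|^2/(2v^2)}\,E_\eta\big\{\pi(\varepsilon,\eta-a_\perp t')\,e^{-(k/v^2)a'\eta t}\big\}.$$

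The integrand vanishes unless $|\eta'a|\le\omega$. Hence the density of $t$, given $\varepsilon$, is within a factor $e^{\pm2R\omega/c_0}$ of

$$e^{-k^2|t|^2/(2v^2)}\,m(t),\qquad m(t)=1\{|t|\le R\}\,E_\eta\,\pi(\varepsilon,\eta-a_\perp t'). \tag{D.4}$$

By orthogonal invariance, $m$ depends only on $|t|$. Anderson's (1955) inequality states that $Ef(\xi+sy)$ is nonincreasing in $s\ge0$ when $\xi$ is centered normal and $f$ is even and log-concave. Thus $m$ is nonincreasing in $|t|$.

Let $K'$ be the closure of $\rho K$, where $0<\rho<1$, so that $K'\subset K$. Along each ray, $1\{kt/v\notin K'\}$ is nondecreasing. Under the normal density in (D.4), its covariance with $m(t)$, given the direction of $t$, is therefore nonpositive. Averaging over directions and over $\varepsilon$, we get

$$\mu_n(kt/v\notin K')\le e^{4R\omega/c_0}\,P(Z\notin K')\,\|\mu_n\|+o(1),$$

where $\|\mu_n\|\le1+o(1)$ is the total mass. The complement of $K'$ is open, so Step 2 gives

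$$P(\kappa\ge c_0,\ |\tau|\le R,\ \kappa\tau/\nu\notin K)\le e^{4R\omega/c_0}P(Z\notin K').$$

Let $\omega\to0$, and then $R\to\infty$, $c_0\to0$ and $\rho\to1$. Together with (D.3), this proves (3.1). ∎

## Appendix E. The Proof of Theorem 2

Since $r=\varepsilon+o_p(\sqrt n)$, both $\hat d$ and $\hat\sigma$ tend to one. With $c=1/2$ and $B_n\to0$ slowly, $P(\mathcal E_n)\to1$. Along any subsequence used above, (D.2) gives $\kappa_n=\hat w+o_p(1)$, and $\nu=\kappa\ge1$. Appendix D then yields

$$P(|\tau|<1)\ge P(|Z|<1). \tag{E.1}$$

We next use the argument of Hájek's (1970) convolution theorem. Passing to the limit in (C.1) gives, for $t\in R^p$ and bounded measurable $f$,

$$Ef(Z-t,\ G(t+\cdot)-G(t))=E\{f(Z,G)\,e^{-t'Z-|t|^2/2}\}.$$

The difference $\tau-Z$ is unchanged by the transformation on the left. Hence $E\{\phi(\tau-Z)e^{-t'Z-|t|^2/2}\}$ does not depend on $t$, for any bounded $\phi$. By the completeness of the normal location family, $\tau-Z$ is independent of $Z$. Since $P(|Z+s|<1)<P(|Z|<1)$ for $s\ne0$, inequality (E.1) forces $\tau=Z$ almost surely. This proves the first assertion.

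By Lemma C.1(a), the function $s\mapsto G(s)+\kappa t's$ is now almost surely minimized over $R^p$ at $Z-t$, for every rational $t\in R^p$. Thus $\nabla_pG(s)=\kappa(s-Z)$ on a dense set, and therefore wherever the gradient exists. It follows that $G(s)=\kappa(|s|^2/2-s'Z)$ on $R^p$, which is (3.2). ∎

## Appendix F. The Proof of Theorem 3

Let $P_{\lambda_2}$ be the projection on the span of $X$ and the space $\lambda_2$. The bound $P(\chi^2_N>2N+3x)\le e^{-x}$ shows that, with probability tending to one,

$$\max_{\lambda_2}\|P_{\lambda_2}\varepsilon\|^2\le2(N_{\max}+p)+3\log(n\#\Lambda_2). \tag{F.1}$$

Since $\|(I-P_{\lambda_2})\mu\|\le\|Qh_0\|=o(\sqrt n)$, this proves the stated sufficient condition on $\hat\sigma^2$.

The function $\sqrt C$ is Lipschitz and positively homogeneous. Put $m_n=E\sqrt{C(\varepsilon)}$. Apply Gaussian concentration to $\sqrt{C((\varepsilon,\eta)u)}$, for $u$ in an arbitrarily fine finite net of the unit sphere in $R^{p+1}$. This gives

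$$\sqrt{C(Y-X\beta_0-Xb)}=\sqrt{1+|b|^2}\,\{m_n+o_p(\sqrt n)\} \tag{F.2}$$

uniformly in $b\in R^p$. As $M(Y)\ge n\hat\sigma^2$, we have $\liminf m_n^2/n>0$. Hence $\hat\beta$ is consistent.

(1) The residual is orthogonal to $X$ and to the selected space, so $\|r\|^2=r'\varepsilon+r'Qh_0$. Also $\tilde\sigma^2\to1$ in probability. The Lemma now gives $\hat d=\hat\sigma^2/\tilde\sigma^2+o_p(1)$. Therefore $P(\mathcal E_n)\to1$ for small $c$ and $B_n=1$, and the assertion follows from Theorem 1.

(2) Let $M_{\lambda_1}$ be the value of $M(Y)$ when only the variables in $\lambda_1$ are used. After minimization over $\lambda_2$, criterion (3.3) equals $n\log(M_{\lambda_1}/n)+\gamma_n\#\lambda_1$.

If $\lambda_1$ omits a variable in $\lambda_1^{(0)}$, then by (F.2) the first term exceeds that for $\lambda_1^{(0)}$ by a positive multiple of $n$, with probability tending to one. If $\lambda_1\supseteq\lambda_1^{(0)}$, then (A.1) and Lemma B.1 give

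$$M(Y)\le M_{\lambda_1}\le C(Y-X\beta_0)\le M(Y)+L\|\tilde X\hat b\|^2=M(Y)+O_p(1).$$

For such subsets the first terms differ by $O_p(1)$. This proves (2).

(3) By (F.1), $U_n=o_p(1)$, so Theorem 2 applies. As in (2), only subsets containing $\lambda_1^{(0)}$ need be considered. Each such model satisfies the same assumptions, so its estimator is $\sqrt n$-consistent. Since $M(Y)/n=\hat w+o_p(1)$, expansion (3.2) gives

$$n\log\{M_{\lambda_1}/M(Y)\}=|(I-\Pi_{\lambda_1})Z_n|^2+o_p(1),$$

where $\Pi_{\lambda_1}$ is the projection on the subspace of $R^p$ that represents $\lambda_1$ after rescaling. The parametric regression on $\eta$ has the same expansion. The limiting criteria of distinct subsets are equal with probability zero, and (3) follows. ∎
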